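\documentclass[a4paper]{article}
\usepackage[numbers]{natbib}
\usepackage[fleqn,intlimits]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cum}[1]{\left\langle\left\langle #1\right\rangle\right\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\hl}{\hat\lambda}

\begin{document}
\title{Stable recovery and minimax estimation of nonstationary presynaptic rates from noisy traces of a passive membrane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The membrane potential of a neuron merges the input of several synapse types, which are usually separated by recording at several holding currents. We show that for a passive membrane under Poisson conductance shot noise one holding current is enough, for any number of types and in the presence of white measurement noise. We assume that the model parameters and the rates outside the stimulus window are known, that the types differ in kernel or reversal potential, and that none reverses at rest. The kernels must have a common onset order $r$, for example all exponential ($r=2$) or all alpha or bi-exponential ($r=3$). Finitely many moment curves of the potential then determine all bounded time-varying rates, with global Lipschitz stability in the Sobolev norm of order $-r$. For rates bounded away from zero, this norm is equivalent to the Hellinger distance between recordings. From $N$ trials, a rate of smoothness $\beta$ is estimated with minimax squared error of order $N^{-2\beta/(2\beta+2r+1)}$, however rough the other rates are. Neither revealing the other spike trains nor varying a bounded injected current improves this order. If there is ongoing activity, no two types share a time constant and the mean driving forces stay away from zero, stability holds uniformly in the limit of many weak inputs and requires only the mean and the autocovariance.
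\end{abstract}

\section{Introduction}
We study the recovery of time-varying presynaptic rates from the subthreshold potential of a neuron. Brigham and Destexhe \citep{brigham} wrote the potential of a passive membrane as a transformation of a Poisson point process (PPP) and obtained its exact nonstationary cumulants. Moments of all orders are now available for one or several synapse types \citep{privault}. An experiment needs the inverse of this map, since the potential is measured and the rates are unknown. For a single type, Ref.~\citep{brigham} solves the membrane equation for the conductance, averages over trials, smooths and deconvolves. The first step is unavailable with two or more types, because one equation then contains several unknown conductances.

The usual remedy is to repeat the stimulus at two or more holding levels \citep{borg,rudolph}. Several methods avoid this. Ref.~\citep{pospischil} fits constant parameters of two Gaussian conductances to one trace, and reports a strong sensitivity to recording noise. Ref.~\citep{berg} reads the total conductance from the autocorrelation time, and Refs.~\citep{kobayashi,paninski} infer time-varying input with state-space models. Rates and synaptic properties have also been extracted from voltage-clamp currents \citep{puggioni}, and intensities from linear shot noise \citep{sequeira}. Minimax theory exists for Poisson inverse problems in which the points are observed and their mean intensity depends linearly on the unknown \citep{antoniadis,bigot}. Here the points are hidden, act multiplicatively, and are seen through noise. We know of no earlier stability theorem or optimal convergence rate for several time-varying rates in this setting.

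Our approach is to follow the effect of one added arrival as its time is varied. This effect is singular when the arrival time crosses the observation time, and the strength of the singularity is the driving force of the synapse. Correlating the potential with suitable polynomials of the same trace weights the types differently, which gives a system of integral equations of the second kind. We prove that this system is injective, even on distributions, for every pair of bounded rate vectors. The passage from injectivity to stability uses compactness arguments familiar in inverse problems \citep{stefanov,bourgeois}. A separate argument shows that the whole recording contains at most a constant times the information in these moments, provided the rates are bounded away from zero.

We first state the model and its assumptions, which include known parameters and a common onset order of the kernels (Sec.~\ref{sec:model}). We then analyze the added arrival (Sec.~\ref{sec:added}) and prove the stability and information bounds (Sec.~\ref{sec:exact}). The limit of many weak inputs is treated in Sec.~\ref{sec:high}. These results are applied to rate estimation, and to the separation of excitation from inhibition by the mean and variance alone (Sec.~\ref{sec:application}).

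\section{Model of Noisy Membrane Recordings}
\label{sec:model}
This section describes the membrane, the recording and the norm in which rates are compared.

Time is measured in units of the membrane time constant. Potentials are measured from rest, by which we mean the steady potential at the chosen holding current without synaptic input. Each type $k=1,\dots,K$ has a reversal potential $E_k$, a kernel $g_k$ and a probability law $\nu_k$ of weights on a bounded subset of $(0,\infty)$. An \emph{arrival} $e=(x,k,w)$ consists of a time, a type and a weight. The arrivals form a PPP $\xi$ with intensity $\lambda_k(x)\,dx\,\nu_k(dw)$. With $H$ the Heaviside function,
\begin{align}
V_t'=A_t-G_tV_t,\qquad
G_t=1+\sum_{e\in\xi}w\,g_k(t-x)H(t-x),\qquad
A_t=\sum_{e\in\xi}E_k\,w\,g_k(t-x)H(t-x).\label{eq:model}
\end{align}
We take the bounded solution $V_t=\int_{-\infty}^tA_s\,e^{-\int_s^tG}\,ds$, which satisfies $|V_t|\le\max_k|E_k|$. Unless stated otherwise we assume the following.
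\begin{itemize}
\item[(A1)] For an integer $r\ge2$ common to all types, each $g_k$ is the convolution of $r-1$ exponentials $e^{-\alpha u}$ with \emph{decay constants} $\alpha>0$. Thus $g_k(u)\sim u^{r-2}/(r-2)!$ as $u\to0$. Exponential kernels have $r=2$, while alpha and bi-exponential kernels have $r=3$.
\item[(A2)] The pairs $(E_k,g_k)$ are distinct, and $E_k\ne0$.
\item[(A3)] Outside the stimulus window $[0,T]$, each $\lambda_k$ equals a constant baseline $\lambda_k^0\ge0$. Inside, it is any measurable function with values in $[0,B]$. We write $\cB$ for this set of rate vectors.
\end{itemize}
One trial is a recording on a window $R=[t_0,t_1]$ with $t_0<0<T<t_1$:
\begin{align}
dZ_t=V_t\,dt+\sigma\,dW_t,\qquad t\in R,\label{eq:obs}
\end{align}
where $\sigma>0$ and $W$ is an independent Brownian motion. The noise is added to the measurement, whereas Ref.~\citep{brigham} places it in the membrane equation. Everything except the rates on $[0,T]$ is known. We write $P_\lambda$ for the law of a trial and $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

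Expectations are denoted by $\av{\cdot}$ and covariances by $\cum{\cdot}$. The inner product and norm of $L^2(R)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, also for vector functions. Constants $c,C>0$ may depend on the fixed parameters of the model, but not on the rates in $\cB$ or the number of trials.

A difference $\delta=\tl-\lambda$ of rates vanishes outside $[0,T]$. We set $I\delta(t)=\int_0^t\delta$ and
\begin{align*}
\|\delta\|_{-r}=\|I^r\delta\|.
\end{align*}
The function $I^r\delta$ belongs to the closed subspace $X$ of functions in $L^2(R)^K$ that vanish before $0$ and are polynomials of degree less than $r$ after $T$. Since $I^r$ is a compact operator and $\cB$ is weakly compact, $\cB$ is compact in this norm. Extend $u\in H^r(0,T)$, linearly and boundedly, to $\bar u\in H^r(R)$ vanishing near $t_1$. Then
\begin{align}
\int_0^Tu\,\delta_k=(-1)^r(\bar u^{(r)},I^r\delta_k),\qquad
\Big|\int_0^Tu\,\delta_k\Big|\le C\|u\|_{H^r}\|\delta\|_{-r}.\label{eq:dual}
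\end{align}

\section{Transformations with One Added Arrival}
\label{sec:added}
We describe the response to one added arrival and use it to differentiate joint moments with respect to the rates. The derivative is an integral operator acting on $I^r\delta$, and it depends continuously on the rates even when these are rough.

Fix $\eta>0$ smaller than $1$ and than all decay constants, and put
\begin{align*}
n=1+\sum_{e\in\xi,\;x\le t_1}\min\big(1,e^{\eta(x-t_0)}\big).
\end{align*}
All moments of $n$ are bounded uniformly on $\cB$, and an arrival added in $R$ increases $n$ by one. On $R$, the functions $A$, $G$ and each of their derivatives between arrivals are bounded by $Cn$.

We use two standard identities, for transformations $\Phi$ bounded by a power of $n$:
\begin{align}
\av{\sum_{e\in\xi}\Phi(e,\xi)}&=\sum_k\int\lambda_k(x)\av{\Phi(e,\xi+e)}dx\qquad(\Phi\ge0),\label{eq:mecke}\\
\frac{d}{d\theta}\av{\Phi(\xi)}_{\lambda+\theta\delta}&=\sum_k\int_0^T\delta_k(x)\av{\Phi(\xi+e)-\Phi(\xi)}_{\lambda+\theta\delta}dx.\label{eq:pert}
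\end{align}
Whenever an arrival $e=(x,k,w)$ is added, the bracket includes an independent average over $w\sim\nu_k$. Equation~\eqref{eq:mecke} is the Slivnyak--Mecke formula. Equation~\eqref{eq:pert} follows by differentiating the series over the number of arrivals in $[0,T]$ term by term \citep[Chapters 4 and 19]{last}.

Let $V^e$ be the trace generated by $\xi+e$, and let $D=V^e-V$. It vanishes for $t\le x$. For $t>x$ it solves $D'=-(G+wg_k(t-x))D+wg_k(t-x)(E_k-V)$, so that
\begin{align}
D_t=\int_x^t\kappa(s-x,t-x)\,y(s,t)\,ds,\qquad
\kappa(s,t)=wg_k(s)\,e^{-w\int_s^tg_k},\qquad
y(s,t)=(E_k-V_s)\,e^{-\int_s^tG}.\label{eq:D}
\end{align}
In particular $|D_t|\le Ce^{\eta x}$ on $R$. The total effect of the arrivals before $-\ell$ therefore tends to zero as $\ell\to\infty$, uniformly in the later arrivals. Any bounded interval is empty with positive probability, so $0$ belongs to the support of $V_t$ for each $t\in R$.

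Write $\partial=-\partial/\partial x$.

\begin{lemma}\label{lem:D}
Let $x$ range over $[0,t_1]$ and $t$ over $R$.
\begin{itemize}
\item[(i)] As a function of $x$, $D_t$ has derivatives up to order $r-1$ bounded by $C$. They are continuous, except for a jump of the last one at $x=t$. The measure $\partial^rD_t$ consists of an atom $w(E_k-V_t)$ at $x=t$ and a density $\rho(x,t)$, with $|\rho|\le Cn$ and $\rho=0$ for $x>t$.
\item[(ii)] Let $Y$ be a random variable with $|Y|\le Cn$. Then $t\mapsto\av{V_tY}$ on $R$ and $t\mapsto\av{D_tY}$ on $[x,t_1]$ are uniformly bounded in $W^{r,\infty}$. At $t=x$, the derivatives of the latter vanish up to order $r-2$, and the next one equals $\av{w(E_k-V_x)Y}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\kappa_j=(\partial_s+\partial_t)^j\kappa$. For $x<t$,
\begin{align*}
\partial\int_x^t\kappa_j(s-x,t-x)\,y(s,t)\,ds=\kappa_j(0,t-x)\,y(x,t)+\int_x^t\kappa_{j+1}(s-x,t-x)\,y(s,t)\,ds.
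\end{align*}
By (A1), $\kappa_j(0,\cdot)=0$ for $j<r-2$ and $\kappa_{r-2}(0,0)=w$. A boundary term thus first appears in $\partial^{r-1}D_t$, which tends to $w(E_k-V_t)$ as $x\uparrow t$ and is zero for $x>t$. The bounds follow because $y$ is bounded and $\partial_sy=(E_kG_s-A_s)e^{-\int_s^tG}$ is bounded by $Cn$.

(ii) By Eq.~\eqref{eq:model}, $V$ is $C^{r-2}$ and $V^{(r-1)}$ jumps by $w(E_k-V_x)$ at each arrival. Between arrivals, the derivatives up to order $r$ are bounded by $Cn^r$. Hence
\begin{align*}
\big|V^{(r-1)}_{t'}-V^{(r-1)}_t\big|\le Cn^r(t'-t)+C\,\#\{\text{arrivals in }(t,t']\}.
\end{align*}
After multiplication by $|Y|$, the right side has expectation at most $C(t'-t)$ by Eq.~\eqref{eq:mecke}. The same applies to $V^e$ on $[x,t_1]$, and the jump at the added arrival gives the values at $t=x$.
\end{proof}

Let $\Psi$ be the countable set of monomials, including $1$, in the coordinates $\int_Rs^jV_s\,ds$, $j\ge0$. To $\psi\in\Psi$ we attach the \emph{moment curve}
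\begin{align*}
M^\lambda_\psi(t)=\av{V_t\,\psi(V)}_\lambda,\qquad t\in R.
\end{align*}
It is a joint moment of the potential, integrated in all times but one. An added arrival changes $V_t\psi(V)$ by
\begin{align}
D_t\,\psi(V^e)+V_t\big(\psi(V^e)-\psi(V)\big).\label{eq:split}
\end{align}
For bounded $f$, Lemma~\ref{lem:D} gives $\partial^r(f,D)=w(E_k-V_x)f(x)+(f,\rho(x,\cdot))$, and the lower derivatives of $(f,D)$ vanish at $x=t_1$. Thus $|\partial^r\psi(V^e)|\le Cn$. We insert Eq.~\eqref{eq:split} in Eq.~\eqref{eq:pert} and integrate by parts $r$ times on $[0,t_1]$. There are no boundary terms, and we obtain
\begin{align}
M_\psi^{\tl}-M_\psi^{\lambda}&=\int_0^1\cA_\psi^{\lambda+\theta\delta}I^r\delta\,d\theta,\label{eq:diff}\\
\cA^\lambda_\psi\Lambda(t)&=a(t)\Lambda(t)+\int_0^tb(x,t)\Lambda(x)\,dx+\int_0^{t_1}d(x,t)\Lambda(x)\,dx.\label{eq:op}
\end{align}
The first two terms are zero for $t<0$. The row vectors $a,b,d$ are bounded, with entries
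\begin{align*}
a_k(t)=\av{w(E_k-V_t)\,\psi(V^{(t,k,w)})},\qquad
b_k(x,t)=\av{\partial^r[D_t\,\psi(V^e)]},\qquad
d_k(x,t)=\av{V_t\,\partial^r\psi(V^e)}.
\end{align*}
The function $a$ is continuous by dominated convergence.

Call a transformation \emph{elementary} if it is built from $V_s$, $A_s$, $G_s$ and $e^{-\int_s^tG}$, with $s\le t$ in $R$, by finitely many sums, products and time integrals, with bounded deterministic coefficients. The proof of Lemma~\ref{lem:D} shows that, for fixed $w$, the quantities averaged in $a,b,d$ are elementary, with bounds uniform in $x,t,w$.

\begin{lemma}\label{lem:holder}
With $\gamma=2/(2r+1)$, we have $\|\cA_\psi^{\tl}-\cA_\psi^{\lambda}\|\le C_\psi\|\tl-\lambda\|_{-r}^{\gamma}$ in operator norm on $\cB$.
\end{lemma}

\begin{proof}
Add an arrival at a time $x'\in[0,T]$. Each of the four basic transformations is then bounded by $Cn$ and has total variation at most $C$ in $x'$. For $V_s$ this follows from Lemma~\ref{lem:D}, and for the others from the form of the kernels. An elementary $\Phi$ therefore has supremum and variation in $x'$ bounded by a constant times a power of $n$. One integration by parts in Eq.~\eqref{eq:pert} gives
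\begin{align*}
|\av{\Phi}_{\tl}-\av{\Phi}_\lambda|\le Cz,\qquad z=\max_k\sup_{[0,T]}|I\delta_k|.
\end{align*}
Each $I\delta_k$ is $B$-Lipschitz and vanishes at $0$. One of them therefore has constant sign and modulus at least $z/2$ on an interval of length $z/2B$. Testing it against a smooth bump on that interval and integrating by parts $r-1$ times gives $z^2\le Cz^{3/2-r}\|\delta\|_{-r}$. Hence $z\le C\|\delta\|_{-r}^\gamma$.
\end{proof}

We will also use \emph{Volterra inversion}. If a square matrix $a(t)$, its inverse and a kernel $b(x,t)$ are bounded, then $\Lambda\mapsto a\Lambda+\int_0^tb\Lambda$ is an isomorphism of $L^2$ on a bounded interval starting at $0$. The Neumann series controls the inverse in terms of these bounds.

\section{Exact Stability and Information Bounds}
\label{sec:exact}
We show that finitely many moment curves determine all the rates in a stable way. We then compare the norm $\|\cdot\|_{-r}$ with the statistical distance between recordings. No smoothness of the rates and no smallness of the weights is required.

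The starting point is a qualitative fact about traces without noise, proved in Appendix~\ref{sec:read}. It is not immediate, because the conductances left by arrivals before $t_0$ are hidden.

\begin{lemma}\label{lem:read}
There is a Borel function of the trace on $R$ that almost surely returns the times and types of the arrivals in $(t_0,t_1)$. The same function does so for $V^e$, for every fixed type and arrival time $x\in[0,t_1)$.
\end{lemma}

That function uses derivatives of the trace and cannot be applied to Eq.~\eqref{eq:obs}. It serves only to prove injectivity in the next theorem.

\begin{theorem}\label{th:stable}
Under (A1)--(A3) there are $\psi_1,\dots,\psi_J\in\Psi$ such that $M^\lambda=(M^\lambda_{\psi_j})_{j\le J}$ satisfies
\begin{align}
c\,\|\tl-\lambda\|_{-r}\le\|M^{\tl}-M^\lambda\|\le C\,\|\tl-\lambda\|_{-r}\qquad\text{for all }\lambda,\tl\in\cB.\label{eq:stable}
\end{align}
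Moreover, $\cA^\lambda=(\cA^\lambda_{\psi_j})_{j\le J}$ satisfies $\|\cA^\lambda\Lambda\|\ge c\|\Lambda\|$ for all $\lambda\in\cB$ and $\Lambda\in X$.
\end{theorem}

\begin{proof}
The upper bound follows from Eq.~\eqref{eq:diff}. For the lower bounds, fix a pair $\lambda,\tl$, possibly equal, and let $\bar\cA_\psi=\int_0^1\cA_\psi^{\lambda+\theta\delta}d\theta$. In this proof the brackets include the average over $\theta$, so that $\bar\cA_\psi$ is again given by Eq.~\eqref{eq:op}.

The coordinates that generate $\Psi$ are bounded on the traces and generate their Borel $\sigma$-field. By the Weierstrass theorem, a finite signed measure on traces that annihilates $\Psi$ is therefore zero.

\emph{Step 1: the leading coefficients separate the types.} Fix $T<T_1<t_1$ and $t\in[0,T_1]$. Suppose that $\sum_lz_la_l(t)=0$ for every $\psi\in\Psi$. Then
\begin{align*}
\sum_lz_l\av{w(E_l-V_t)\,\Phi(V^{(t,l,w)})}=0
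\end{align*}
for every bounded Borel $\Phi$. By Lemma~\ref{lem:read} we may take $\Phi(v)$ to be $E_k-v_t$ times the indicator that $v$ has an arrival of type $k$ at time $t$. This gives $z_k\av{w}\av{(E_k-V_t)^2}=0$. Since $E_k\ne0$ and $0$ lies in the support of $V_t$, we get $z_k=0$. By continuity and compactness, there is a finite subset of $\Psi$ whose rows form a matrix $a(t)$ that is injective for all $t\in[0,T_1]$.

\emph{Step 2: null vectors are regular.} Let $\Lambda\in X$ satisfy $\bar\cA_\psi\Lambda=0$ for all $\psi\in\Psi$. Stack the rows $a,b,d$ for the finite subset of Step 1. Approximating the transpose of $a$, choose a polynomial matrix $Q(t)$ such that $Q(t)a(t)$ is invertible on $[0,T_1]$. The operator
\begin{align*}
\cV\Lambda(t)=Q(t)\Big(a(t)\Lambda(t)+\int_0^tb(x,t)\Lambda(x)\,dx\Big)
\end{align*}
is injective on $L^2(0,T_1)^K$ by Volterra inversion.

It also maps the subspace $I^rL^2(0,T_1)^K$ onto itself. Indeed, undoing the integration by parts gives $\cV I^r\zeta(t)=\int_0^tQ(t)L(x,t)\zeta(x)\,dx$, where $L$ has entries $\av{D_t\psi(V^e)}$. By Lemma~\ref{lem:D}(ii),
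\begin{align*}
\cV I^r\zeta=I^r\Big(Qa\,\zeta+\int_0^t\partial_t^r\big[Q(t)L(x,t)\big]\zeta(x)\,dx\Big),
\end{align*}
and the operator in parentheses is onto, again by Volterra inversion.

Now consider $F(t)=\int_0^{t_1}d(x,t)\Lambda(x)\,dx$. It belongs to $W^{r,\infty}(R)$ by Lemma~\ref{lem:D}(ii). It vanishes on $[t_0,0]$, where it is the only term of $\bar\cA_\psi\Lambda$. Hence $\cV\Lambda=-QF$ lies in $I^rL^2(0,T_1)^K$, and the two properties of $\cV$ show that $\Lambda=I^r\zeta$ on $(0,T_1)$ with $\zeta\in L^2$. Since $\Lambda\in X$, the function $\zeta$ vanishes after $T$ and the identity extends to $R$.

\emph{Step 3: null vectors vanish.} We can now undo the integration by parts in all of $\bar\cA_\psi\Lambda=0$. Integrating against powers of $t$ gives
\begin{align*}
\sum_l\int_0^T\zeta_l(x)\av{\Phi(V^{(x,l,w)})-\Phi(V)}dx=0
\end{align*}
for all $\Phi\in\Psi$, hence for all bounded Borel $\Phi$. By Lemma~\ref{lem:read} and dominated convergence, we may take for $\Phi$ the number of arrivals of type $k$ in an interval $U\subset[0,T]$. This gives $\int_U\zeta_k=0$, so $\Lambda=0$.

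\emph{Step 4: compactness.} We claim that some finite set of the $\bar\cA_\psi$ is jointly bounded below on $X$. Otherwise there are unit vectors $\Lambda_j\in X$ with $\bar\cA_\psi\Lambda_j\to0$ for every $\psi$. By Steps 2 and 3, $\Lambda_j\to0$ weakly. The integral terms in Eq.~\eqref{eq:op} are compact operators, so $a\Lambda_j\to0$ in norm. By Step 1, $\Lambda_j\to0$ in $L^2(0,T_1)$. After $T$ these functions lie in a finite-dimensional space, where weak convergence is strong. Thus $\|\Lambda_j\|\to0$, a contradiction.

By Lemma~\ref{lem:holder}, the same finite set is bounded below, with half the constant, for all nearby pairs of rates. Finitely many such neighborhoods cover the compact set $\cB\times\cB$, and we take the union of their sets of monomials. Equation~\eqref{eq:diff} then gives Eq.~\eqref{eq:stable}, and equal pairs give the last assertion.
\end{proof}

Moment curves can be measured without bias despite the noise. Let $\tilde Z=Z+\mathrm{i}\sigma\tilde W$, with $\tilde W$ an auxiliary Brownian motion. In the product $(\phi,V)\psi(V)$ replace each factor $(f,V)$ by $\int f\,d\tilde Z$, and average over $\tilde W$. This is the usual Wick ordering. The result $S_\psi(\phi)$ is real and linear in $\phi$. All mixed moments of the variables $\int f\,d(W+\mathrm{i}\tilde W)$ vanish, so its conditional mean given $V$ is $(\phi,V)\psi(V)$. For $\chi\in L^2(R)^J$, the statistic $S(\chi)=\sum_jS_{\psi_j}(\chi_j)$ therefore satisfies
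\begin{align}
\av{S(\chi)}_\lambda=(\chi,M^\lambda),\qquad\av{S(\chi)^2}_\lambda\le C\|\chi\|^2,\label{eq:S}
\end{align}
where the second bound follows from H\"older's inequality.

\begin{theorem}\label{th:info}
Assume (A1)--(A3) and let $\lambda,\tl\in\cB$.
\begin{itemize}
\item[(i)] $h(P_\lambda,P_{\tl})\ge c\,\|\tl-\lambda\|_{-r}$.
\item[(ii)] Suppose that $\lambda_k,\tl_k\ge b_0>0$ on $[0,T]$ for every $k$ with $\lambda_k\ne\tl_k$. Then $h(P_\lambda,P_{\tl})\le C\,\|\tl-\lambda\|_{-r}$, with $C$ depending on $b_0$. This remains true if the arrivals of the remaining types are observed as well. It also remains true if a known bounded current is injected, with $C$ depending on the bound.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For any statistic $S$, the Cauchy--Schwarz inequality gives
\begin{align}
|\av{S}_{\tl}-\av{S}_\lambda|\le h(P_\lambda,P_{\tl})\big(2\av{S^2}_\lambda+2\av{S^2}_{\tl}\big)^{1/2}.\label{eq:cs}
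\end{align}
Apply this to $S(M^{\tl}-M^\lambda)$ and use Eqs.~\eqref{eq:stable} and \eqref{eq:S}.

(ii) A bounded current adds a bounded term to $A$ and leaves Lemma~\ref{lem:D}(i) intact. Let $F$ be a bounded function of the observation. Fix $\xi$, a type $k$ with $\delta_k\ne0$, and $w$. Let $\Phi(v)$ and $q(v)$ be the means of $F$ and $F^2$ over the measurement noise when the trace is $v\in L^2(R)$, any revealed arrivals being held fixed. By the Cameron--Martin formula, $\Phi$ is smooth, and its $j$-th derivative is $\sigma^{-j}$ times the mean of $F$ times a Wick product of $j$ Wiener integrals. Hence
\begin{align*}
\|\nabla^j\Phi(v)\|\le\sqrt{j!}\,\sigma^{-j}q(v)^{1/2}.
\end{align*}
We estimate $u(x)=\Phi(V^e)-\Phi(V)$ in $H^r(0,T)$. By Lemma~\ref{lem:D}(i), the curve $x\mapsto V^e$ is $C^{r-1}$ in $L^2(R)$ with bounded derivatives. Thus $|\partial^ju|\le Cq(V^e)^{1/2}$ for $1\le j\le r-1$. Every term of the chain rule for $\partial^{r-1}u$ can be differentiated once more with the same bound, except for $(z,\partial^{r-1}D)$, where $z(x,\cdot)=\nabla\Phi(V^e)$.

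The curve $x\mapsto z(x,\cdot)$ is $C^1$ in $L^2(R)$, with $\|z\|+\|\partial z\|\le Cq(V^e)^{1/2}$. Choose the version that is absolutely continuous in $x$ for almost every $t$. The product rule and Fubini's theorem give
\begin{align*}
\partial(z,\partial^{r-1}D)=(\partial z,\partial^{r-1}D)+(z,\rho)+w(E_k-V_x)\,z(x,x).
\end{align*}
The diagonal term is controlled by the Sobolev inequality in $x$:
\begin{align*}
\int_0^Tz(t,t)^2dt\le\int_R\,\sup_{0\le x\le T}z(x,t)^2dt\le C\int_0^T\big(\|z\|^2+\|\partial z\|^2\big)dx.
\end{align*}
Altogether, $\|u\|_{H^r}^2\le Cn^2\big(q(V)+\int_0^Tq(V^e)\,dx\big)$. If $n_k\le n$ counts the arrivals of type $k$ in $[0,T]$, Eq.~\eqref{eq:mecke} at the rates $\lambda+\theta\delta$ yields
\begin{align*}
b_0\int_0^T\av{\frac{q(V^e)}{n+1}}dx\le\av{\frac{n_k}{n}\,q(V)}\le\av{F^2}.
\end{align*}
By the Cauchy--Schwarz inequality, $\av{\|u\|_{H^r}}\le C\av{n^2(n+1)}^{1/2}\av{F^2}^{1/2}$. Equations~\eqref{eq:dual} and \eqref{eq:pert} now give
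\begin{align*}
\Big|\frac{d}{d\theta}\av{F}_{\lambda+\theta\delta}\Big|\le C\,\|\delta\|_{-r}\av{F^2}_{\lambda+\theta\delta}^{1/2}.
\end{align*}
Take a finite partition of the observations, with probabilities $p_j(\theta)$. The laws for different $\theta$ are mutually absolutely continuous, so we may assume $p_j>0$. Choosing $F=p_j'/p_j$ on the $j$-th cell, at a given $\theta$, gives $\sum_jp_j'^2/p_j\le C\|\delta\|_{-r}^2$. The curve $\theta\mapsto(\sqrt{p_j})_j$ thus has length at most $C\|\delta\|_{-r}$. The supremum over partitions proves the claim.
\end{proof}

\section{High-Rate Expansion}
\label{sec:high}
The proof of Theorem~\ref{th:stable} refers to single arrivals, so its constants might degenerate when the inputs are many and weak. We show that stability survives this limit under further conditions on the types. The limiting statistics are the leading terms of the central moments expansion of Ref.~\citep{brigham}, and they can be inverted directly.

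For $0<\epsilon\le1$, replace $w$ by $\epsilon w$, all rates by $\lambda/\epsilon$, and $\sigma$ by $\sigma\sqrt\epsilon$. The measurement noise is then comparable to the fluctuations of $V$, and the signal-to-noise ratio of one arrival tends to zero. Write $P^\epsilon_\lambda$ for the law of a trial. The means $\bar A=\av{A}$ and $\bar G=\av{G}$ do not depend on $\epsilon$. Let $m$ be the bounded solution of $m'=\bar A-\bar Gm$, and for $d_0>0$ set
\begin{align*}
\cB(d_0)=\{\lambda\in\cB:\ |E_k-m_t|\ge d_0\text{ for all }k\text{ and }t\le t_1\}.
\end{align*}
This set is compact, since $m$ depends continuously on $\lambda$. If the $E_k$ take only one positive and one negative value, then $\cB(d_0)=\cB$ for small $d_0$, because $\bar G$ is bounded. Define
\begin{align*}
m^\epsilon_t=\av{V_t},\qquad\Gamma^\epsilon_f(t)=\epsilon^{-1}\cum{V_t\,(f,V)},\qquad
\Delta^\epsilon=\|\tilde m^\epsilon-m^\epsilon\|+\sup_{\|f\|_\infty\le1}\|\tilde\Gamma_f^\epsilon-\Gamma_f^\epsilon\|,
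\end{align*}
where tildes refer to $\tl$. The quantity $\Delta^\epsilon$ involves only the mean and the autocovariance.

\begin{theorem}\label{th:high}
Assume (A1)--(A3), that some baseline rate is positive, and that no two types share a decay constant. For each $d_0>0$ there are $\epsilon_0,c,C>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $\lambda,\tl\in\cB(d_0)$,
\begin{align*}
c\,\|\tl-\lambda\|_{-r}\le\Delta^\epsilon\le C\,\|\tl-\lambda\|_{-r},\qquad
h(P^\epsilon_\lambda,P^\epsilon_{\tl})\ge c\,\|\tl-\lambda\|_{-r}.
\end{align*}
\end{theorem}

\begin{proof}
\emph{Step 1: passage to the limit.} Every elementary transformation has an expansion $\Phi=\Phi_0+\Phi_1+O(\epsilon)$ in every $L^p$, uniformly on $\cB$. Here $\Phi_0$ is its value at $(\bar A,\bar G)$, and $\Phi_1$ is the centered version of a random sum $\epsilon\sum_{x\le t_1}w\varphi_k(x)$, with $|\varphi_k(x)|\le Ce^{\eta x}$ and $\varphi$ independent of $\epsilon$.

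To see this, note that the $j$-th cumulant of such a sum is $O(\epsilon^{j-1})$ by Campbell's theorem, so that $\Phi_1=O(\sqrt\epsilon)$ in every $L^p$. The expansion is therefore preserved by sums, products and integrals. It is exact for $A_s$ and $G_s$. For $e^{-\int_s^tG}$ the remainder is at most $e^{-(t-s)}\big(\int_s^t(G-\bar G)\big)^2$, and for $V_t$ the expansion follows from its integral representation. Consequently, means of elementary transformations, and their covariances divided by $\epsilon$, converge to bounded limits with error $O(\sqrt\epsilon)$. In particular $m^\epsilon\to m$ and $\Gamma_f^\epsilon\to\Gamma_f^0$, where
\begin{align}
\Gamma^0_f(t)&=\sum_k\mu_k\int\lambda_k(x)\,\varphi_k(x,t)\,(f,\varphi_k(x,\cdot))\,dx,\label{eq:cme}\\
\varphi_k(x,t)&=\frac{H(t-x)}{U_t}\int_x^tU_s\,g_k(s-x)(E_k-m_s)\,ds,\qquad U_t=e^{\int_0^t\bar G},\qquad\mu_k=\int w^2\,d\nu_k.\nonumber
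\end{align}
Let $\Delta^0$ be formed from these limits.

Write the response to an added arrival as $\epsilon\hat D$. By Eq.~\eqref{eq:pert}, the derivatives of $m^\epsilon_t$ and $\Gamma_f^\epsilon(t)$ are obtained by integrating $\delta_k(x)$ against
\begin{align*}
\av{\hat D_t}\qquad\text{and}\qquad
\av{\hat D_t\,(f,\hat D)}+\epsilon^{-1}\cum{\hat D_t\,(f,V)}+\epsilon^{-1}\cum{V_t\,(f,\hat D)}.
\end{align*}
Here $\hat D$ is given by Eq.~\eqref{eq:D} with the kernel $wg_k(s)e^{-\epsilon w\int_s^tg_k}$, which converges with all its derivatives at rate $\epsilon$. After $r$ integrations by parts we obtain operators of the form \eqref{eq:op}. Their coefficients are means and rescaled covariances of elementary transformations, so they converge at rate $\sqrt\epsilon$, uniformly for $\lambda\in\cB$ and $\|f\|_\infty\le1$. Integrating over $\theta$ and comparing with the limit $\epsilon\to0$ gives
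\begin{align}
\Delta^\epsilon\le C\|\delta\|_{-r},\qquad|\Delta^\epsilon-\Delta^0|\le C\sqrt\epsilon\,\|\delta\|_{-r}.\label{eq:close}
\end{align}
It remains to bound $\Delta^0$ from below.

\emph{Step 2: the total conductance.} Let $f_0$ be the indicator of $[t_0,0]$ and $Y=\Gamma^0_{f_0}$. Only arrival times $x<0$ contribute to $Y$. Each $\varphi_k$ has the constant sign of $E_k-m$, and some baseline is positive, so $Y\ge c$ on $[0,t_1]$. For $t\ge0$, Eq.~\eqref{eq:cme} gives
\begin{align*}
Y_tU_t=Y_0+\sum_k\int_0^tU_s(E_k-m_s)\,\zeta_k(s)\,ds,\qquad
\zeta_k(s)=\mu_k\lambda_k^0\int_{-\infty}^0g_k(s-x)\,(f_0,\varphi_k(x,\cdot))\,dx.
\end{align*}
The number $Y_0$ and the functions $\zeta_k$ depend only on the baseline. Subtracting the equations for the two rate vectors and using Volterra inversion yields $\|\tilde U-U\|\le C\Delta^0$. Since $U$ and $m$ agree for the two vectors before time $0$, it follows that $\|\tilde\varphi_k(x,\cdot)-\varphi_k(x,\cdot)\|\le Ce^{\eta x}\Delta^0$. Subtracting the two versions of Eq.~\eqref{eq:cme} now gives
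\begin{align}
\Big\|\sum_l\mu_l\int_0^T\delta_l(x)\,\varphi_l(x,\cdot)\,(f,\varphi_l(x,\cdot))\,dx\Big\|\le C\|f\|_\infty\Delta^0.\label{eq:lin}
\end{align}

\emph{Step 3: isolating one type.} Take $f=\bar G\chi-\chi'$ with $\chi$ smooth and compactly supported in $(T,t_1)$. For $x\le T$,
\begin{align*}
(f,\varphi_l(x,\cdot))=\int\chi(s)\,(E_l-m_s)\,g_l(s-x)\,ds.
\end{align*}
Consider the functions $(E_l-m_s)s^je^{-\alpha s}$, where $\alpha$ is a decay constant of $g_l$ and $j$ is less than its multiplicity. They are analytic on $(T,\infty)$. As $s\to\infty$, $m_s$ returns to its baseline value $m_0\ne E_l$, so they have distinct orders of decay. They are therefore linearly independent on every subinterval. Their Gram matrix, weighted by a fixed smooth bump in $(T,t_1)$, is invertible, and its inverse is bounded on the compact set $\cB(d_0)$. This provides a dual system of test functions bounded in $C^1$.

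Fix $k$ and a decay constant $\alpha$ of $g_k$. The coefficient in $g_k(s-x)$ of the term $s^je^{-\alpha s}$ with the highest $j$ is a nonzero multiple of $e^{\alpha x}$. Choosing $\chi$ dual to this term, we obtain $f$ with $\|f\|_\infty\le C$ such that $(f,\varphi_l(x,\cdot))$ equals $e^{\alpha x}$ for $l=k$ and $0$ otherwise. By the calculation of Lemma~\ref{lem:D}(i), the function in Eq.~\eqref{eq:lin} becomes
\begin{align*}
\mu_ke^{\alpha t}(E_k-m_t)\,I^r\delta_k(t)+\int_0^tb(x,t)\,I^r\delta_k(x)\,dx
\end{align*}
with $b$ bounded. Volterra inversion gives $\|I^r\delta_k\|\le C\Delta^0$. Together with Eq.~\eqref{eq:close}, this proves the bounds on $\Delta^\epsilon$ for small $\epsilon$.

\emph{Step 4: measurement noise.} Let $\|\phi\|\le1$ and $\|f\|_\infty\le1$, and let $Z^1,Z^2$ be independent trials. The statistics
\begin{align}
\int\phi\,dZ^1\qquad\text{and}\qquad\frac1{2\epsilon}\int\phi\,d(Z^1-Z^2)\int f\,d(Z^1-Z^2)-\sigma^2(\phi,f)\label{eq:pair}
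\end{align}
have means $(\phi,m^\epsilon)$ and $(\phi,\Gamma_f^\epsilon)$. Their second moments are bounded uniformly in $\epsilon$ by Step 1. The Hellinger distance for two trials is at most $\sqrt2$ times that for one, so Eq.~\eqref{eq:cs} gives $\Delta^\epsilon\le C\,h(P_\lambda^\epsilon,P_{\tl}^\epsilon)$.
\end{proof}

Step 2 is a nonstationary counterpart of the observation in Ref.~\citep{berg} that the decay of correlations measures the total conductance.

\section{Application to Presynaptic Rate Estimation}
\label{sec:application}
We now determine the best possible order of accuracy from $N$ independent trials. We then turn to one excitatory and one inhibitory type, for which the mean and the variance already determine both rates.

\subsection{Optimal Accuracy from Repeated Trials}
We first need a rough estimator. The following lemma combines the net construction of Le Cam and Birg\'e \citep{birge} with medians of means \citep{lugosi}. Its proof is recalled in Appendix~\ref{sec:net}.

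\begin{lemma}\label{lem:net}
Suppose that, for some $s>0$ and all $\tau\le1$, a set $\mathcal C\subset\cB$ has a $\tau$-net for $\|\cdot\|_{-r}$ with at most $\exp(C\tau^{-1/s})$ points. Suppose that a family of real functionals $\ell$ satisfies
\begin{align*}
c\|\tl-\lambda\|_{-r}\le\sup_\ell|\ell(\tl)-\ell(\lambda)|\le C\|\tl-\lambda\|_{-r}\qquad\text{on }\mathcal C,
\end{align*}
and that each $\ell$ has an unbiased estimator from two trials with variance at most $C$. Then there is an estimator $\hl$ from $N$ trials, taking finitely many values in $\mathcal C$, such that $\av{\|\hl-\lambda\|_{-r}^p}_\lambda\le C_pN^{-ps/(2s+1)}$ for all $p>0$ and $\lambda\in\mathcal C$.
\end{lemma}

The condition on nets holds for $\cB$ with $s=r$, and with $s=r+\beta$ if all rates lie in a ball of the H\"older space $C^\beta[0,T]$. This follows from the entropy bound $C\tau^{-1/s}$ for a H\"older ball of order $s$ \citep{kolmogorov}, applied to the $r$-fold integrals of the rates.

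\begin{theorem}\label{th:est}
Assume (A1)--(A3), and fix a type $k$ and numbers $\beta,L>0$.
\begin{itemize}
\item[(i)] There are estimators $\hat\ell_k(u)$, linear in $u\in H^r(0,T)$, such that for every $\lambda\in\cB$,
\begin{align*}
\av{\Big(\hat\ell_k(u)-\int_0^Tu\,\lambda_k\Big)^2}_\lambda\le\frac CN\|u\|_{H^r}^2.
\end{align*}
\item[(ii)] With the infimum taken over all estimators, and the supremum over all $\lambda\in\cB$ with $\|\lambda_k\|_{C^\beta[0,T]}\le L$,
\begin{align}
c\,N^{-\frac{2\beta}{2\beta+2r+1}}\le\inf_{\hl_k}\sup_\lambda\av{\int_0^T(\hl_k-\lambda_k)^2}_\lambda\le C\,N^{-\frac{2\beta}{2\beta+2r+1}}.\label{eq:minimax}
\end{align}
The lower bound persists if the other rates are known, their arrivals are revealed, and each trial uses an injected current that is chosen from the earlier trials subject to a fixed bound.
\item[(iii)] Under the assumptions of Theorem~\ref{th:high}, restrict $\lambda$ to the vectors in $\cB(d_0)$ all of whose components have $C^\beta[0,T]$ norm at most $L$. Then the upper bound in Eq.~\eqref{eq:minimax} holds with one constant for all $0<\epsilon\le\epsilon_0$.
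\end{itemize}
\end{theorem}

\begin{proof}
It suffices to consider large $N$.

(i) We use a one-step correction with sample splitting \citep{bickel}. Apply Lemma~\ref{lem:net} to half of the trials, with $s=r$ and the functionals $(\chi,M^\lambda)$, $\|\chi\|\le1$. Call the result $\hl$. By Theorem~\ref{th:stable}, $\cA^{\hl}$ has a left inverse on $X$ of norm at most $C$. Its adjoint and Eq.~\eqref{eq:dual} provide $\chi$, linear in $u$, such that $\|\chi\|\le C\|u\|_{H^r}$ and $(\chi,\cA^{\hl}I^r\delta)=\int_0^Tu\,\delta_k$ for all $\delta$ supported in $[0,T]$. With $\bar S$ the average of $S$ over the remaining trials, set
\begin{align*}
\hat\ell_k(u)=\int_0^Tu\,\hl_k+\bar S(\chi)-(\chi,M^{\hl}).
\end{align*}
The error is
\begin{align*}
\big[\bar S(\chi)-(\chi,M^\lambda)\big]+\big(\chi,\;M^\lambda-M^{\hl}-\cA^{\hl}I^r(\lambda-\hl)\big).
\end{align*}
Given $\hl$, the first term has mean square at most $C\|\chi\|^2/N$ by Eq.~\eqref{eq:S}. The second is at most $C\|\chi\|\,\|\lambda-\hl\|_{-r}^{1+\gamma}$ by Eq.~\eqref{eq:diff} and Lemma~\ref{lem:holder}. Its mean square is also at most $C\|u\|_{H^r}^2/N$, because
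\begin{align*}
(1+\gamma)\frac r{2r+1}=\frac{r(2r+3)}{(2r+1)^2}>\frac12.
\end{align*}

(ii) Let $p=\lceil N^{1/(2\beta+2r+1)}\rceil$. Consider the splines of a fixed degree greater than $r+\beta$, with simple knots dividing $[0,T]$ into $p$ equal cells. This space has dimension at most $Cp$, its elements satisfy $\|u\|_{H^r}\le Cp^r\|u\|_{L^2}$, and it approximates the $C^\beta$ ball within $Cp^{-\beta}$ \citep{devore}. For an orthonormal basis $u_j$, the estimator $\sum_j\hat\ell_k(u_j)u_j$ has risk at most $Cp^{2r+1}/N+Cp^{-2\beta}$. This is the upper bound.

For the lower bound, fix the other rates and a nonzero $\zeta\in C_c^\infty(0,1)$. On $[0,T]$ let
\begin{align*}
\lambda_k^\omega=2b_0+\sum_{j=0}^{p-1}\omega_j\delta^j,\qquad
\delta^j(x)=c_0\,p^{-\beta}\zeta^{(r)}(px/T-j),\qquad\omega\in\{0,1\}^p.
\end{align*}
If $b_0$ and then $c_0$ are small, these rates are admissible and at least $b_0$. The bumps have disjoint supports, with $\|\delta^j\|^2\ge cp^{-2\beta-1}$ and $\|\delta^j\|_{-r}^2\le Cp^{-2\beta-2r-1}\le C/N$. By Theorem~\ref{th:info}(ii), neighboring $\omega$ give $h^2\le C/N$ in each trial, conditionally on the earlier trials and with all the additional information. Their Hellinger affinity over $N$ trials is thus at least $(1-C/2N)^N\ge c$. Assouad's lemma \citep[Chapter 2]{tsybakov} bounds the risk from below by $cp\cdot p^{-2\beta-1}$.

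(iii) Apply Lemma~\ref{lem:net} with $s=r+\beta$ and the statistics of Eq.~\eqref{eq:pair}. By Theorem~\ref{th:high}, its constants do not depend on $\epsilon$, and $\av{\|\hl-\lambda\|_{-r}^2}\le Cp^{-2r-2\beta}$. Projecting on the splines and using Eq.~\eqref{eq:dual} gives $\|\hl-\lambda\|\le Cp^r\|\hl-\lambda\|_{-r}+Cp^{-\beta}$, which completes the proof.
\end{proof}

The optimal squared error is thus of order $N^{-2\beta/(2\beta+5)}$ for exponential kernels and $N^{-2\beta/(2\beta+7)}$ for alpha and bi-exponential kernels. The number of types does not enter the exponent.

\subsection{Excitation and Inhibition from the Mean and Variance}
For two reversal potentials, the trial-to-trial spread of the potential plays the role of a second holding level. In the following statement the two kernels may have different orders, and no data after $T$ are used.

\begin{theorem}\label{th:two}
Let $K=2$ and assume (A3). Let each $g_k$ be as in (A1) with its own order $r_k$. Suppose that $E_1\ne E_2$ and that $\lambda_k^0E_k\ne0$ for at least one $k$. Then for all $\lambda,\tl\in\cB$, with norms in $L^2(0,T)$,
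\begin{align*}
\sum_{k=1}^2\|I^{r_k}(\tl_k-\lambda_k)\|\le C\Big(\big\|\av{V_t}_{\tl}-\av{V_t}_\lambda\big\|+\big\|\cum{V_t^2}_{\tl}-\cum{V_t^2}_\lambda\big\|\Big).
\end{align*}
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:D}(i) applies to each type with its own order. An added arrival changes $V_t$ by $D_t$ and $V_t^2$ by $2V_tD_t+D_t^2$. The measure $\partial^{r_k}(D_t^2)$ has no atom, since $D_t=0$ at $x=t$. As in Eq.~\eqref{eq:diff}, the differences of the first two moments therefore equal $a\Lambda+\int_0^tb\Lambda$, with $\Lambda_k=I^{r_k}\delta_k$ and $b$ bounded. With brackets averaged over $\theta$ and $\bar w_k=\int w\,d\nu_k$,
\begin{align*}
a(t)=\begin{pmatrix}\bar w_1\av{E_1-V_t}&\bar w_2\av{E_2-V_t}\\2\bar w_1\av{V_t(E_1-V_t)}&2\bar w_2\av{V_t(E_2-V_t)}\end{pmatrix},\qquad
\det a(t)=2\bar w_1\bar w_2(E_2-E_1)\big(\av{V_t^2}-\av{V_t}^2\big).
\end{align*}
Let $V^\circ$ be the trace generated by the arrivals before time $0$. The interval $[0,T]$ is empty with probability at least $e^{-2BT}$, so the variance above is at least $e^{-2BT}$ times that of $V_t^\circ$. By the remark after Eq.~\eqref{eq:D}, the support of $V^\circ_t$ contains both $0$ and the nonzero response to a single arrival at time $-1$ of a type with $\lambda_k^0E_k\ne0$. The variance of $V^\circ_t$ is thus positive, and it is continuous on $[0,T]$. Hence $a^{-1}$ is bounded and Volterra inversion applies. Finally, the difference of second moments is bounded by a constant times the differences of means and variances.
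\end{proof}

The determinant is nonzero because the input is multiplicative. If the driving forces $E_k-V_t$ are frozen at their means, the two rows of $a(t)$ become proportional.

\section{Discussion}
We have treated the inverse problem for the conductance shot noise model of Ref.~\citep{brigham} with any number of synapse types, under assumptions (A1)--(A3). For rates bounded away from zero, the Hellinger distance between noisy recordings at one holding current is comparable to the $L^2$ distance between the $r$-fold integrals of the rates, taken type by type. Each rate can be estimated at the order that would be optimal if all other inputs were known. Blocking receptors or changing a bounded injected current can therefore improve only the constant in the minimax risk. Under the further assumptions of Theorem~\ref{th:high}, the separation of types does not require single events to be resolved.

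The constants deserve caution. Those of Theorems~\ref{th:stable} and \ref{th:high}, and the number $J$ of moment curves, come from compactness and are not explicit. The bound obtained in Theorem~\ref{th:two} may grow rapidly with $T$. The gain from a second holding level may thus be large in practice, and our results do not say how many trials a given experiment needs. The estimators establish what is statistically possible, and we make no claim about their computational cost.

Several questions remain open. We have not treated unknown kernels or baselines, rates that vary between trials, or spatially extended membranes. Kernels of different onset orders are covered only by Theorem~\ref{th:two}, because Step 2 of Theorem~\ref{th:stable} uses the common order. It would also be useful to know when second order statistics suffice for many types at arbitrary synaptic strength.

\appendix
\section*{Appendix}

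\section{Reading Arrivals from a Trace}
\label{sec:read}
We prove Lemma~\ref{lem:read}. Each $g_k$ is a finite sum of terms $z^je^{-\alpha z}$, and we regard it as an entire function. Let $\cE$ be the finite-dimensional space spanned by the translates of the $g_k$. On a subinterval of $R$ without arrivals, $A$ and $\Sigma=G-1$ are restrictions of elements of $\cE$, since the sums over the past converge when $n<\infty$. On such an interval, $V$ is the restriction of an entire solution $v$ of
\begin{align}
v'=A-(1+\Sigma)\,v.\label{eq:entire}
\end{align}

Almost surely the arrival times are distinct, and $A\not\equiv0$ on every such interval that is preceded by an arrival. Indeed, fix a rational $t$ and $A_*\in\cE$, and let $A^{[t]}\in\cE$ be the sum over the arrivals of $\xi$ before $t$. By Eq.~\eqref{eq:mecke}, the probability that there is such an arrival and that $A^{[t]}=A_*$ is at most
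\begin{align*}
\sum_k\int_{-\infty}^t\lambda_k(x)\,\mathrm{Prob}\big(A^{[t]}+E_kw\,g_k(\cdot-x)=A_*\big)\,dx.
\end{align*}
This is zero, because for given $\xi$ and $w$ the equality holds for at most one $x$. Taking for $A_*$ either zero or minus the contribution of an added arrival covers both $\xi$ and $\xi+e$.

We claim that on an interval preceded by an arrival, $(A,\Sigma)$ is the only pair in $\cE^2$ for which $v$ solves Eq.~\eqref{eq:entire}. Note that $v\not\equiv0$. A second pair would give, by subtraction, $v=P/Q$ with nonzero $P,Q\in\cE$. By Hadamard's factorization theorem, the entire function $v$ would then have order at most one.

Consider the rays $\arg z=\pm2\pi/3$. On them, a nonzero element of $\cE$ is asymptotic to its term $z^je^{-\alpha z}$ with the lexicographically largest $(\alpha,j)$. Hence $v'/v=P'/P-Q'/Q$ is bounded far out on these rays. By partial fractions, the leading term of $g_k$ has a coefficient of sign $(-1)^{r-j}$. Translation and weighting multiply this coefficient by the positive number $we^{\alpha x}$. The leading terms of the arrivals therefore cannot cancel in $\Sigma$, so $|\Sigma|\to\infty$ and $A=O(\Sigma)$ along the rays. It follows that $v=A/(1+\Sigma+v'/v)$ is bounded on both rays.

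On the positive axis $A$ and $\Sigma$ tend to zero, so $v\to0$ by Eq.~\eqref{eq:entire}. The three rays bound sectors of opening $2\pi/3<\pi$, and the Phragm\'en--Lindel\"of theorem shows that $v$ is bounded in the plane. By Liouville's theorem $v\equiv0$. This contradiction proves the claim.

Before any arrival has occurred, $v\equiv0$ and the true pair $(0,0)$ is the solution of least norm in $\cE^2$. In both cases, the pair in force just after time $t$ is the limit as $j\to\infty$ of the least-norm least-squares solution of the integrated form of Eq.~\eqref{eq:entire} on $[t,t+1/j]$. This is a Borel function of $t$ and the trace. The pair changes exactly at the arrivals, by $(E_kwg_k(\cdot-x),\,wg_k(\cdot-x))$. Since $g_k^{(r-2)}(0)=1$, this change and its time $x$ determine $w$, $g_k$ and $E_k$, and hence the type by (A2).\qed

\section{Estimation on a Net}
\label{sec:net}
We prove Lemma~\ref{lem:net} for large $N$, which suffices because $\cB$ is bounded. Let $\tau=N^{-s/(2s+1)}$, so that $\tau^{-1/s}=N\tau^2$, and take a $\tau$-net in $\mathcal C$. For each pair of net points, select a functional $\ell$ whose values differ by at least $c/2$ times their distance. At most $\exp(2CN\tau^2)$ functionals are selected.

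Group the trials in pairs, and the pairs in $\lceil C_1N\tau^2\rceil$ blocks of equal size, discarding the remainder. Estimate each selected $\ell$ by the median of its block means. By Chebyshev's inequality, each block mean is within $C_2\tau$ of $\ell(\lambda)$ with probability at least $3/4$, for a suitable $C_2$. By Hoeffding's inequality, the median has this accuracy except with probability $\exp(-C_1N\tau^2/8)$. For large $C_1$, all selected medians have it simultaneously, except with probability $\exp(-N\tau^2)$.

Let $\hl$ be a net point that minimizes the largest discrepancy from the medians, and let $\lambda'$ be a net point nearest to $\lambda$. On the good event, the discrepancy of $\lambda'$ is at most $C\tau$, and so is that of $\hl$. The functional selected for this pair gives $\|\hl-\lambda'\|_{-r}\le C\tau$, hence $\|\hl-\lambda\|_{-r}\le C\tau$. The exceptional probability is smaller than any power of $\tau$, which gives the moment bounds.\qed

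\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{brigham} M. Brigham and A. Destexhe. Nonstationary filtered shot-noise processes and applications to neuronal membranes. \emph{Phys. Rev. E} 91:062102, 2015. arXiv:1410.5930.
\bibitem{privault} N. Privault. Nonstationary shot noise modeling of neuron membrane potentials by closed-form moments and Gram--Charlier expansions. \emph{Biol. Cybern.} 114, 2020.
\bibitem{borg} L. J. Borg-Graham, C. Monier and Y. Fr\'egnac. Visual input evokes transient and strong shunting inhibition in visual cortical neurons. \emph{Nature} 393:369--373, 1998.
\bibitem{rudolph} M. Rudolph, Z. Piwkowska, M. Badoual, T. Bal and A. Destexhe. A method to estimate synaptic conductances from membrane potential fluctuations. \emph{J. Neurophysiol.} 91:2884--2896, 2004.
\bibitem{pospischil} M. Pospischil, Z. Piwkowska, T. Bal and A. Destexhe. Extracting synaptic conductances from single membrane potential traces. \emph{Neuroscience} 158:545--552, 2009.
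\bibitem{berg} R. W. Berg and S. Ditlevsen. Synaptic inhibition and excitation estimated via the time constant of membrane potential fluctuations. \emph{J. Neurophysiol.} 110, 2013.
\bibitem{kobayashi} R. Kobayashi, Y. Tsubo, P. Lansky and S. Shinomoto. Estimating time-varying input signals and ion channel states from a single voltage trace of a neuron. \emph{Adv. Neural Inf. Process. Syst.} 24:217--225, 2011.
\bibitem{paninski} L. Paninski, M. Vidne, B. DePasquale and D. G. Ferreira. Inferring synaptic inputs given a noisy voltage trace via sequential Monte Carlo methods. \emph{J. Comput. Neurosci.} 33, 2012.
\bibitem{puggioni} P. Puggioni, M. Jelitai, I. Duguid and M. C. W. van Rossum. Extraction of synaptic input properties in vivo. \emph{Neural Comput.} 29, 2017.
\bibitem{sequeira} R. E. Sequeira and J. A. Gubner. Intensity estimation from shot-noise data. \emph{IEEE Trans. Signal Process.} 43, 1995.
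\bibitem{antoniadis} A. Antoniadis and J. Bigot. Poisson inverse problems. \emph{Ann. Statist.} 34, 2006.
\bibitem{bigot} J. Bigot, S. Gadat, T. Klein and C. Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. \emph{Electron. J. Stat.} 7, 2013. arXiv:1105.3625.
\bibitem{stefanov} P. Stefanov and G. Uhlmann. Linearizing non-linear inverse problems and an application to inverse backscattering. \emph{J. Funct. Anal.} 256, 2009.
\bibitem{bourgeois} L. Bourgeois. A remark on Lipschitz stability for inverse problems. \emph{C. R. Math.} 351, 2013.
\bibitem{last} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem{lugosi} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 2019.
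\bibitem{kolmogorov} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{bickel} P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner. \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.
\bibitem{devore} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
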